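\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}

\begin{document}

\title{Short Averaging Proofs of Two Probabilistic Bounds for Data Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Averaging Proofs of Data Storage Bounds}
\institute{}
\maketitle

\begin{abstract}
In this paper we give a short proof of Ganesan's Slepian-Wolf type theorem. It locates the threshold rate for storing long blocks of independent, not necessarily identically distributed, data from a finite alphabet of at least two letters, when side information is available for both encoding and decoding. We average one random variable over the event of error to get the direct part and over the event of success to get the converse. No typical set, truncation level or tail inequality is needed. The resulting bounds hold at every block length and do not require the letter probabilities to be bounded below. Next, we use double counting and random alteration to reprove Ganesan's bounds on neighbourhood domination, without the Local Lemma.

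\vspace{0.1in} \noindent \textbf{Key words:} Data Storage, Side Information, Strong Converse, Nonstationary Sources, Neighbourhood Domination.

\vspace{0.1in} \noindent \textbf{AMS 2000 Subject Classification:} Primary: 94A15, 94A24.
\end{abstract}

\renewcommand\theequation{\arabic{section}.\arabic{equation}}
\setcounter{equation}{0}
\section{Introduction}\label{intro}

Feature selection splits each data point into a part that is stored and a part that is set aside, and the second part can help in compressing the first. For independent and identically distributed (i.i.d.) data, the best rate is the conditional entropy~\cite{slepian}. The main theorem of Ganesan~\cite[Theorem~1]{ganesan} treats independent finite-valued data whose distributions may vary. If the letter probabilities are bounded below and the average entropies converge, then the least error probability for long blocks passes from nearly one to nearly zero at the limiting conditional entropy. The proof in~\cite{ganesan} builds two typical sets, estimates their sizes, and then controls the slices of the joint typical set by means of two further sets.

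Shorter arguments are available. The simplest that we know is the information spectrum method, for which we refer to Chapter~1 of Han~\cite{han} and, for correlated sources, to Miyake and Kanaya~\cite{miyake}. The version closest to our setting is in Gavalakis and Kontoyiannis~\cite[Theorems~3.1 and~3.2]{gav}. Its converse cuts the conditional information density at an auxiliary level and treats the two sides separately. One then chooses the level and applies a tail inequality. In a different approach, due to Gu and Effros~\cite{gu}, the source is conditioned on correct decoding. For i.i.d.\ sources, Tyagi and Watanabe~\cite{tyagi} estimate the entropy of the conditioned source by a variational formula, and Hamad, Wigger and Sarkiss~\cite{hamad} do so by restricting to typical sequences.

In this paper, we take the information density from the first approach and the idea of working on the event of success from the second. We observe that after subtracting the number of stored bits, the integral of the density over this event is at most one. Comparing the integral with the mean of the density gives the converse at once, with no cut and no conditioned source to analyse. The same comparison gives the direct part for the classical code that keeps the likely strings.

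For completeness we also treat the other theorem of~\cite{ganesan}, on vertex sets that contain a fixed fraction of every neighbourhood of a graph. Here we adapt methods known for related parameters. Our lower bound is the analogue of a degree bound of Dunbar, Hoffman, Laskar and Markus~\cite{dunbar} for $\alpha$-domination. Our upper bound uses the alteration method~\cite{alon}, in the way that Gagarin, Poghosyan and Zverovich~\cite{gagarin} use it for $\alpha$-rate domination.

Section~\ref{sec_code} contains the encoding theorem, its proof and a comparison with the information spectrum proof. Section~\ref{sec_dom} deals with neighbourhood domination and Section~\ref{sec_conc} concludes.

\setcounter{equation}{0}
\section{Dependent Encoding by Averaging}\label{sec_code}

Throughout, $\log$ has base~$2$ and $\#S$ is the size of a set~$S$. Let ${\cal X}$ and ${\cal Y}$ be finite sets with $\#{\cal X}\geq 2$. Let $(X_i,Y_i)$, $i\geq 1$, be independent random elements of ${\cal X}\times{\cal Y}$ and put $U:=(X_1,\ldots,X_n)$ and $V:=(Y_1,\ldots,Y_n)$. We write $p_i(\cdot\mid b)$ for the conditional distribution of $X_i$ given $Y_i=b$, taking any distribution if $\mathbb{P}(Y_i=b)=0$. By independence,
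\[
\mathbb{P}(U=x,V=y)=\mathbb{P}(V=y)\,p(x\mid y),\quad\text{where } p(x\mid y):=\prod_{i=1}^n p_i(x_i\mid y_i).
\]
We use the notion of encoder from~\cite{ganesan}.

\begin{definition}
Let ${\cal C}\subseteq\{0,1\}^n$ be a code of rate $R$, that is, a set of size $2^{nR}$. An encoder is a family $f=\{f_y\}_{y\in{\cal Y}^n}$ of injections $f_y:{\cal C}\to{\cal X}^n$. Its error probability is $q(f,{\cal C}):=\mathbb{P}(U\notin f_V({\cal C}))$.
\end{definition}

With $H$ denoting Shannon entropy, set
\[
h_n:=\frac1n\sum_{i=1}^n\bigl(H(X_i,Y_i)-H(Y_i)\bigr)\quad\text{and}\quad \sigma_n:=2\sqrt{n\,\#{\cal X}}.
\]

\begin{theorem}\label{thm_code}
Let $n\geq1$ and let ${\cal C}\subseteq\{0,1\}^n$ be a code of rate $R$. For independent pairs on finite alphabets with $\#{\cal X}\geq2$, the following hold.\\
$(a)$ If $R>h_n$, then some encoder $f_0$ satisfies
\begin{equation}\label{up}
q(f_0,{\cal C})\leq\frac{\sigma_n}{n(R-h_n)}.
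\end{equation}
$(b)$ If $R<h_n$, then every encoder $f$ satisfies
\begin{equation}\label{low}
1-q(f,{\cal C})\leq\frac{1+\sigma_n}{n(h_n-R)}.
\end{equation}
\end{theorem}

Letting $n$ grow, we recover the main theorem of~\cite{ganesan}.

\begin{corollary}\label{cor_code}
Suppose in addition that
\[
\frac1n\sum_{i=1}^nH(X_i,Y_i)\longrightarrow H_{XY}\quad\text{and}\quad\frac1n\sum_{i=1}^nH(Y_i)\longrightarrow H_Y,
\]
and fix $\epsilon>0$. For all large $n$ and every code ${\cal C}\subseteq\{0,1\}^n$ of rate $R$:\\
$(a)$ if $R>H_{XY}-H_Y+5\epsilon$, then some encoder $f_0$ has $q(f_0,{\cal C})\leq4\epsilon$;\\
$(b)$ if $R<H_{XY}-H_Y-3\epsilon$, then every encoder $f$ has $q(f,{\cal C})\geq1-4\epsilon$.
\end{corollary}

The uniform bounds on the letter probabilities assumed in~\cite{ganesan} are thus unnecessary. The conditions that $n$ is large and $\#{\cal X}\geq2$ are implicit in the statement there, and the first appears explicitly in its proof. Neither can be dropped. The limits $H_{XY}$ and $H_Y$ say nothing about a fixed initial block, and if $\#{\cal X}=1$ there is no encoder of positive rate.

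\medskip
\noindent\emph{Proof of Theorem~\ref{thm_code}}: We use twice that $t\leq2^t$ for all real $t$. Put $L_i:=-\log p_i(X_i\mid Y_i)$, which is nonnegative and almost surely finite, and
\[
Z:=\sum_{i=1}^nL_i-nR=\log\frac{2^{-nR}}{p(U\mid V)}.
\]
Then $\mathbb{E}Z=n(h_n-R)$. Squaring $L_i/2\leq2^{L_i/2}$ gives
\[
\mathbb{E}L_i^2\leq4\,\mathbb{E}2^{L_i}=4\sum_{b\in{\cal Y}}\mathbb{P}(Y_i=b)\,\#\{a:p_i(a\mid b)>0\}\leq4\,\#{\cal X}.
\]
The $L_i$ are independent, so $\mathrm{var}(Z)\leq\sigma_n^2$. Hence for every event $A$,
\begin{equation}\label{key}
\bigl|\mathbb{E}(Z\mathbf{1}_A)-n(h_n-R)\,\mathbb{P}(A)\bigr|\leq\mathbb{E}|Z-\mathbb{E}Z|\leq\sigma_n.
\end{equation}

$(a)$ For each $y$, at most $2^{nR}$ strings $x$ have $p(x\mid y)\geq2^{-nR}$. Since $\#{\cal C}=2^{nR}\leq\#{\cal X}^n$, some injection ${\cal C}\to{\cal X}^n$ has all of them in its image. Let $f_0$ consist of these injections and let $A$ be its event of error. On $A$ we have $Z>0$, so $\mathbb{E}(Z\mathbf{1}_A)\geq0$ and~(\ref{key}) gives~(\ref{up}).

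$(b)$ Let $A:=\{U\in f_V({\cal C})\}$ be the event of success. Then
\begin{equation}\label{success}
\mathbb{E}(Z\mathbf{1}_A)\leq\mathbb{E}(2^Z\mathbf{1}_A)\leq\sum_{y\in{\cal Y}^n}\mathbb{P}(V=y)\sum_{x\in f_y({\cal C})}2^{-nR}=1,
\end{equation}
and~(\ref{key}) gives~(\ref{low}).\qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor_code}}: For large $n$, $h_n$ is within $\epsilon$ of $H_{XY}-H_Y$. Then $R-h_n>\epsilon$ in case $(a)$ and $h_n-R>\epsilon$ in case $(b)$. The bound in~(\ref{up}) or~(\ref{low}), respectively, is at most $(1+\sigma_n)/(n\epsilon)$, which tends to zero.\qed

\subsection*{Comparison With the Information Spectrum Proof}

In our notation, the argument of~\cite{han,gav} first establishes
\[
q(f_0,{\cal C})\leq\mathbb{P}(Z>0)\quad\text{and}\quad q(f,{\cal C})\geq\mathbb{P}(Z\geq\tau)-2^{-\tau}\quad(\tau>0).
\]
For the second inequality, one introduces the event $\{Z\geq\tau\}$ and splits it according to success or error. One must then choose $\tau$ so that $2^{-\tau}$ is small while $\tau$ stays well below $\mathbb{E}Z$, and finally estimate the tails of $Z$. In our proof the auxiliary event, the split, the choice of $\tau$ and the tail estimates are absent. The converse is the single line~(\ref{success}), inserted into the estimate that also gives the direct part.

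The encoder $f_0$, the use of the variance of $Z$ and the count of codewords are common to both proofs, and we claim no novelty for them. The step $Z\leq2^Z$ is a crude form of the tangent line bound in the usual proof of Gibbs' inequality. Our simplification consists in applying that step on the event of success, in place of truncation. Its price is in the speed of convergence, about which the theorem of~\cite{ganesan} makes no claim. For a fixed gap $|R-h_n|$ our bounds have order $n^{-1/2}$, whereas truncation and Chebyshev's inequality give order $n^{-1}$.

\subsection*{Storage After Feature Selection}

Suppose that $X_i$ holds the selected features of the $i^{th}$ data point and $Y_i$ the remaining ones, and that $V$ is available both when writing and when reading. Fix $0<\alpha<1$ and a number of bits $1\leq b\leq n$. Theorem~\ref{thm_code} with $R=b/n$ shows that if $b\geq nh_n+\sigma_n/\alpha$, then $U$ can be stored with error probability at most~$\alpha$. If instead $b\leq nh_n-(1+\sigma_n)/\alpha$, then every encoder succeeds with probability at most~$\alpha$. For fixed ${\cal X}$ and $\alpha$, the transition therefore takes place within $O(\sqrt n)$ bits of $nh_n$, whether or not $h_n$ converges.

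\setcounter{equation}{0}
\section{Neighbourhood Domination by Averaging}\label{sec_dom}

Fix $0<\theta<1$. In a graph on $n$ vertices, let $N(v)$ be the set of neighbours of~$v$ and let $d(v):=\#N(v)$. Following~\cite{ganesan}, a vertex set $T$ is \emph{$\theta$-neighbourhood dominating} if $\#(N(v)\cap T)\geq\theta d(v)$ for every vertex $v$. We write $M_n$ for the least size of such a set. We also write $G$ for the random graph on $n$ vertices in which each edge is present independently with probability $p$.

\begin{theorem}\label{thm_dom}
$(a)$ Consider a graph on $n$ vertices with minimum degree $\delta$ and maximum degree $\Delta\geq1$. For every $\eta>0$,
\begin{equation}\label{dom}
\frac{\theta\delta n}{\Delta}\leq M_n\leq\bigl(\theta+\eta+\Delta e^{-2\eta^2\delta}\bigr)n.
\end{equation}
Moreover, $M_n\leq(\theta+2\eta)n$ whenever $z:=\eta^2(\theta+\eta)/4$ satisfies
\begin{equation}\label{cond}
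4\Delta^2e^{-z\delta}\leq1\quad\text{and}\quad e^{-z}+2e^{-z\delta}<1.
\end{equation}
$(b)$ Let $0<\epsilon\leq1$ and $n\geq2$. If $p\geq\frac{96\log n}{\epsilon^2n}$, then in $G$
\[
\mathbb{P}\bigl((\theta-\epsilon)n\leq M_n\leq(\theta+\epsilon)n\bigr)\geq1-e^{-\epsilon^2np/48}.
\]
\end{theorem}

This contains Theorem~2 of~\cite{ganesan}, where the lower bound in $(a)$ is $\theta\delta n/\Delta^2$ and the constants in $(b)$ are not specified. For $\epsilon>1$ one may use the constants for $\epsilon=1$.

The only outside results that we need are two binomial estimates.

\begin{lemma}\label{lem_bin}
Let $B$ be binomial with $r$ trials and success probability $x$. For $t>0$ and $0<\gamma\leq1$,
\[
\mathbb{P}\bigl(B\leq(x-t)r\bigr)\leq e^{-2t^2r}\quad\text{and}\quad\mathbb{P}\bigl(|B-rx|\geq\gamma rx\bigr)\leq2e^{-\gamma^2rx/3}.
\]
\end{lemma}
The first is from Theorem~1 of Hoeffding~\cite{hoeffding} and the second is Corollary~2.3 of~\cite{janson}.

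\medskip
\noindent\emph{Proof of Theorem~\ref{thm_dom}$(a)$}: If $T$ is $\theta$-neighbourhood dominating, then double counting gives
\[
\theta\delta n\leq\sum_v\#(N(v)\cap T)=\sum_{u\in T}d(u)\leq\Delta\,\#T.
\]

Both upper bounds are trivial if $\theta+\eta\geq1$, so suppose that $\theta+\eta<1$. Select each vertex independently with probability $\theta+\eta$, and call $v$ deficient if fewer than $\theta d(v)$ of its neighbours are selected. By Lemma~\ref{lem_bin} this has probability at most $e^{-2\eta^2\delta}$. The selected vertices, together with all neighbours of the deficient vertices, form a $\theta$-neighbourhood dominating set. Its expected size is at most $(\theta+\eta)n+n\Delta e^{-2\eta^2\delta}$, which proves~(\ref{dom}). Finally $z\leq\eta^2\leq\eta$, so under~(\ref{cond}) we have
\[
\Delta e^{-2\eta^2\delta}\leq\bigl(\Delta e^{-z\delta}\bigr)e^{-z\delta}\leq e^{-z\delta}<1-e^{-z}\leq z\leq\eta,
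\]
and the last assertion follows.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm_dom}$(b)$}: Put $D:=\epsilon^2/48$ and $\mu:=(n-1)p\geq np/2$. The hypothesis on $p$ gives $e^{Dnp}\geq n^2\geq2n$ and $n\geq np\geq2/\epsilon$. By Lemma~\ref{lem_bin} and the union bound, all degrees lie between $(1-\epsilon/2)\mu$ and $(1+\epsilon/2)\mu$, except on an event of probability at most
\[
2ne^{-\epsilon^2\mu/12}\leq2ne^{-2Dnp}\leq e^{-Dnp}.
\]
Outside this event we apply~(\ref{dom}) with $\eta=\epsilon/2$. Since $\delta/\Delta\geq1-\epsilon$, we get $M_n\geq(\theta-\epsilon)n$. Since $\delta\geq np/4$, we get
\[
\Delta e^{-2\eta^2\delta}\leq ne^{-Dnp}\leq\frac1n\leq\frac{\epsilon}{2},
\]
and so $M_n\leq(\theta+\epsilon)n$.\qed

\subsection*{Undersampling With Nearest Neighbours}

The proof of the upper bound in~(\ref{dom}) does not use the symmetry of adjacency. It therefore applies when the vertices are $n$ data points and $N(v)$ is the set of the $k$ nearest neighbours of $v$, with $\delta=\Delta=k<n$. If $ke^{-2\eta^2k}\leq\eta$, then some set of at most $(\theta+2\eta)n$ points retains at least $\theta k$ of the $k$ nearest neighbours of every point. Thus $k$ may be a constant depending only on $\eta$, whereas the corresponding application in~\cite{ganesan} takes $k$ of order $\log n$.

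\setcounter{equation}{0}
\section{Conclusion}\label{sec_conc}

We have proved the encoding threshold of~\cite{ganesan} for independent finite-valued data from one variance bound and the inequality $t\leq2^t$, by averaging the information density over the events of error and success. We have also derived the neighbourhood domination results of~\cite{ganesan} from one deterministic two-sided estimate. Independence enters the encoding argument only through the mean and variance of $-\log p(U\mid V)$. The same argument therefore applies to dependent data, with $p$ the conditional distribution of $U$ given $V$, whenever these two quantities can be estimated.

\end{document}
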